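# Exact Online Learning of Real Labels: Finitely Many Errors and the Jump Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Santhanam (2021) showed that a class with countably many labels can be predicted exactly from i.i.d. instances, with finitely many errors almost surely, if and only if it is effectively countable. They also showed that continuous real functions can be predicted in this sense up to any fixed positive tolerance. We study real labels with *zero* tolerance, for classes definable in an o-minimal structure with a countable language.

One learner makes finitely many errors on every continuous definable function along every dense sequence of instances. This covers ReLU and sigmoid networks of all sizes with arbitrary real weights. Denseness is unnecessary on the line, but cannot be dropped in the plane, even for two ReLU units.

For a general definable class we introduce an integer $\delta$, its *jump dimension*. Under any distribution with a continuous positive density, finitely many errors are achievable exactly when $\delta=0$. Otherwise the best almost sure bound on $\limsup(\text{errors in }n\text{ steps})/\ln n$ lies between $10^{-5}\delta$ and $\delta/\ln 2$.

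**Keywords:** Online Learning, Finite Error, Real Labels, O-minimality, Lower Bounds

## 1. Introduction

Let $\mathcal H$ be a class of real functions on an open set $\mathcal X\subset\mathbb R^d$. Nature fixes $h\in\mathcal H$ and draws instances $X_1,X_2,\dots$ independently from a distribution $\mu$. On seeing $X_n$ the learner names a real number, and is then shown $h(X_n)$. Any answer other than $h(X_n)$ is an error. We ask when the errors can be made to stop, and how fast they must accumulate when they cannot.

Wu and Santhanam (2021) introduced this finite error requirement as a non-uniform version of the model of Littlestone (1988). Their Theorems 7 and 11 settle the case of countably many labels: the requirement can be met exactly when $\mathcal H$ is *effectively countable*, that is, countable up to $\mu$-null sets. For real labels, their Corollary 12 learns all continuous functions $[0,1]\to[0,1]$, provided that answers within some $B>0$ of the truth are accepted.

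Neither statement survives as it stands for real labels and $B=0$. The constant functions are uncountable and cost one error. In the other direction, even analytic functions can force an error at every step (Example 2). We find what replaces the two statements for classes definable in an o-minimal structure. Roughly, these are the classes given by a finite formula with real parameters and no infinite oscillation.

The closest results on exact recovery assume analyticity. Sontag (2002) showed that $2r+1$ generic samples distinguish the members of an analytic family with $r$ parameters, and that this fails for smooth families. Yoshida et al. (2025) proved that random interpolators in analytic models reach zero error after finitely many samples. For definable networks, Kratsios et al. (2026) give PAC bounds, which concern approximate prediction.

Another line of work takes the worst case over distributions or instance sequences (Bousquet et al., 2021; Lu, 2024; Hanneke and Wang, 2026; Doron-Arad et al., 2026). Example 1 shows that our positive result disappears in that worst case.

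For binary labels, Haussler et al. (1994) bound the expected number of errors by a multiple of the VC dimension times $\log n$. Lower bounds proportional to the number of parameters are known for particular classes and distributions (Long, 1995; Antos and Lugosi, 1998). Amari (1993) proposed a general law of this kind for the logarithmic loss. Our lower bound holds, with one absolute constant, for every definable class and every continuous positive density.

**Continuous hypotheses** A single learner, which knows neither the formula of the target nor the distribution, makes finitely many errors on every continuous definable function, as long as the instances are dense (Theorem 6). It never needs to approximate the unknown real parameters. It substitutes the observed examples themselves into formulas.

**Characterization** Discontinuities need not be harmful. With $a\in(0,1)$, the class $\{a\cdot1\{x>a\}\}$ is learnable because a nonzero label reveals the location of the jump. The class $\{1\{x>a\}\}$ is not learnable under the uniform distribution. The jump dimension $\delta$ counts the parameters that affect the labels *only* by moving jumps. Under a continuous positive density, a definable class is learnable exactly when $\delta=0$ (Theorem 7).

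**Number of errors** Under the same assumptions, each of these $\delta$ parameters costs a constant multiple of $\ln n$ errors, in the almost sure $\limsup$ sense. All other parameters together cost $o(\ln n)$. The constants do not depend on the class, the distribution or $d$.

## 2. Problem setup

A learner $\Phi$ is a Borel map from histories and new instances to $\mathbb R$. Write $Z_i=(X_i,h(X_i))$, and let
$$\mathrm{Err}_n=\sum_{t=1}^n 1\{\Phi(Z_1^{t-1},X_t)\ne h(X_t)\},\qquad \Delta(h,h')=\mu\{x:h(x)\ne h'(x)\}.$$
"Null" and "almost every" (a.e.) refer to Lebesgue measure.

**Definition 1 (Wu and Santhanam, 2021)** *A class $\mathcal H$ is eas-online learnable w.r.t. $\mu$ if some learner has $\sup_n\mathrm{Err}_n<\infty$ almost surely for each $h\in\mathcal H$.*

Fix an expansion of the ordered real field by countably many constants, functions and relations. A set or function is *$A$-definable* if it is given by a first-order formula with parameters from $A\subset\mathbb R$. It is *definable* if it is $\mathbb R$-definable. We assume that the structure is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals.

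The real field with $\exp$ is o-minimal (Wilkie, 1996). Every feedforward network with ReLU, sigmoid, tanh or softplus units is definable in it.

The instance space $\mathcal X\subset\mathbb R^d$ is nonempty, open and $\emptyset$-definable. We use the following facts. For (O1)–(O3) see van den Dries (1998a) and van den Dries and Miller (1996). For (O4) see Johnson and Laskowski (2010) or Aschenbrenner et al. (2016).

- **(O1)** For each $r$, an $A$-definable set splits into finitely many $A$-definable $C^r$ cells on which finitely many given $A$-definable functions are $C^r$. A $k$-dimensional cell is a connected submanifold that a coordinate projection maps homeomorphically onto an open subset of $\mathbb R^k$. The frontier $\overline D\setminus D$ of a nonempty definable set $D$ has smaller dimension than $D$, and dimension is additive over fibres of constant dimension. In particular, definable sets are Borel and countable definable sets are finite. A definable subset of $\mathbb R^k$ is null iff it is nowhere dense, iff it has empty interior, iff its dimension is less than $k$.
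- **(O2)** The sets in a definable family have a bounded number of connected components.
- **(O3)** One can definably select a point from each nonempty set of a definable family, and a representative from each class of a definable equivalence relation, without new parameters.
- **(O4)** A definable family of sets indexed by $\mathbb R^k$ cuts at most $Cs^k$ subsets out of any $s\ge1$ points, where $C$ depends only on the family.

A *definable class* is a nonempty class $\mathcal H=\{f(\theta,\cdot):\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$ and $f:\Theta\times\mathcal X\to\mathbb R$ both $\emptyset$-definable. Any real constants needed to describe the class can be added to the language.

The class is *reduced* if distinct parameters give functions that are not equal a.e. Equality a.e. is a definable relation by (O1). So by (O3), every definable class has a reduced definable subclass that represents each of its members up to a null set.

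Let $g:U\times\mathcal X\to\mathbb R$ be definable, with $U\subset\mathbb R^k$ open. Call $u\in U$ *flat* if, for a dense set of $x\in\mathcal X$, the function $g(\cdot,x)$ is constant near $u$. By (O1), this then holds for a.e. $x$. Put
$$Y_g(x)=\{y:\ \{u\in U:g(u,x)=y\}\text{ has nonempty interior}\}.$$
This set is countable and definable, hence finite, and its size is bounded in $x$ by (O2). Note that
$$u\text{ flat}\ \Longrightarrow\ g(u,x)\in Y_g(x)\text{ for a.e. }x. \tag{1}$$

**Definition 2** *The jump dimension $\mathrm{Jdim}(\mathcal H)$ is the largest $k\ge0$ for which there are a nonempty open $U\subset\mathbb R^k$ and a definable $\gamma:U\to\Theta$ such that $g(u,x)=f(\gamma(u),x)$ satisfies:*

*(a) no two of the functions $g(u,\cdot)$, $u\in U$, are equal a.e.;*

*(b) every $u\in U$ is flat.*

Here $\mathbb R^0$ is a point, so $k=0$ always qualifies. Condition (a) makes $\gamma$ injective, so $\mathrm{Jdim}(\mathcal H)\le\dim\Theta$.

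Our learners use weighted halving with experts that start late, a form of the specialists of Freund et al. (1997).

**Lemma 3** *Suppose countably many experts have positive weights $w_e$ with $\sum_ew_e\le1$, and expert $e$ predicts from step $m_e+1$ on. There is a learner such that $\mathrm{Err}_n\le m_e+\log_2(1/w_e)$ whenever $e$ is correct at steps $m_e+1,\dots,n$.*

**Proof** Predict a label of greatest total weight among the surviving experts that have started. Break ties by least index, and predict $0$ if there are no such experts. Delete every expert that errs. When the learner errs, also double the weight of each expert that was correct at that step.

The weight added is at most the weight deleted, so the total stays at most $1$. The weight of $e$ doubles at each of the learner's errors in steps $m_e+1,\dots,n$, which gives the bound. ■

The next lemma says that dense data determine all but at most $\mathrm{Jdim}(\mathcal H)$ parameters. Its genericity argument is of a kind used for dense pairs of o-minimal structures (van den Dries, 1998b). Describing hypotheses by formulas in the sample points is familiar from compression schemes (Johnson and Laskowski, 2010).

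**Lemma 4** *Let $h$ belong to a definable class $\mathcal H$, and let $x_1,x_2,\ldots\in\mathcal X$. Let $A$ consist of the coordinates of all pairs $(x_i,h(x_i))$. There are $k\ge0$, an open $U\subset\mathbb R^k$, an $A$-definable injection $\gamma:U\to\Theta$ and a point $u^*\in U$ such that, with $g(u,x)=f(\gamma(u),x)$,*
$$g(u^*,\cdot)=h,\qquad\text{and each }g(\cdot,x_i)\text{ is constant near }u^*.$$
*If the sequence is dense in $\mathcal X$ and $\mathcal H$ is reduced, we can also arrange that every point of $U$ is flat and $k\le\mathrm{Jdim}(\mathcal H)$.*

**Proof** Let $h=f(\theta^*,\cdot)$. Among the $A$-definable cells in $\Theta$ that contain $\theta^*$, take one of least dimension $k$. Project it homeomorphically onto an open $U\subset\mathbb R^k$. Let $\gamma$ be the inverse map and $u^*$ the image of $\theta^*$.

Every $A$-definable $D\subset U$ that contains $u^*$ is a neighbourhood of $u^*$. Otherwise $\theta^*$ would lie in $\gamma(D\setminus\operatorname{int}D)$, an $A$-definable set of dimension less than $k$. Applying this to $D=\{u:g(u,x_i)=h(x_i)\}$ proves the first claim.

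If the sequence is dense, it follows that $u^*$ is flat. The set of flat points is $A$-definable, so we may replace $U$ by the interior of that set. If $\mathcal H$ is also reduced, then $\gamma$ satisfies Definition 2. ■

A *template of order $k$* is a $\emptyset$-definable function $F:\mathbb R^{m(d+1)}\times\mathbb R^k\times\mathcal X\to\mathbb R$, together with the number $m$. There are countably many templates. A formula mentions only finitely many elements of $A$, so the function in Lemma 4 can be written as
$$g(u,x)=F(z_1^m,u,x)\quad\text{on }U\times\mathcal X,\qquad z_i=(x_i,h(x_i)), \tag{2}$$
for some template of order $k$.

## 3. Continuous hypotheses

**Lemma 5** *A definable class of continuous functions has jump dimension $0$.*

**Proof** Let $g$ satisfy Definition 2. Split $\mathcal X$ into finitely many cells, on each of which $Y_g(x)=\{y_1(x)<\dots<y_s(x)\}$ with $s$ constant and all $y_j$ continuous.

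Fix $u$ and an open cell. The sets $\{x:g(u,x)=y_j(x)\}$ are disjoint and closed in the cell. Their union is dense in it by (1), and so is the whole cell. The cell is connected, so $g(u,\cdot)$ equals a single $y_j$ on it.

There are therefore only finitely many functions $g(u,\cdot)$ up to null sets. By (a), $k=0$. ■

**Theorem 6** *There is a learner, depending only on the structure and on $\mathcal X$, that makes finitely many errors on every continuous definable $h:\mathcal X\to\mathbb R$ along every sequence that is dense in $\mathcal X$. In particular, it eas-online learns all these functions w.r.t. every $\mu$ with full support in $\mathcal X$. If $d=1$, it makes finitely many errors along every sequence.*

**Proof** Apply Lemma 3 with one expert for each template of order $0$. This expert predicts $F(z_1^m,x)$ after step $m$. It suffices to find an $A$-definable function that agrees with $h$ at every $x_i$.

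Let the real parameters in a formula for $h$ vary, and keep the values for which the formula defines a continuous function on $\mathcal X$. This gives a definable class. A reduced subclass representing it still contains $h$, because continuous functions that agree a.e. on $\mathcal X$ are equal. For a dense sequence, Lemmas 4 and 5 give $k=0$, so $h$ itself is $A$-definable. An i.i.d. sample from a distribution with full support is almost surely dense.

Now let $d=1$ and let the sequence be arbitrary. The first part of Lemma 4 gives $h(x_i)\in Y_g(x_i)$ for every $i$. Split $\mathcal X$ into finitely many $A$-definable points and open intervals, so that on each interval $Y_g$ consists of continuous $A$-definable branches $y_1<\dots<y_s$.

In such an interval the sets $\{h=y_j\}$ are disjoint, relatively closed, and have finitely many components. So finitely many rational points cut the interval into pieces that each meet at most one of these sets. On each piece use the corresponding branch, or $0$ if there is none. At each point of the splitting that occurs in the sequence, use its label. The resulting function is $A$-definable and agrees with $h$ at every $x_i$. ■

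The next two examples show that neither denseness nor definability can simply be removed.

**Example 1** *Two ReLU units in the plane.* On $(0,1)^2$ let
$$h_a(x_1,x_2)=(x_1-a)_+-(x_1-x_2-a)_+,$$
with $a$ in the middle-thirds Cantor set. Over each gap $(l,r)$ of that set place the triangle $\{0<x_2<x_1-l,\ x_1<r\}$. Let $\mu$ be uniform on the union of the triangles.

On the triangle over $(l,r)$, the ratio $h_a/x_2$ is $1$ if $a\le l$ and $0$ if $a\ge r$. Any two values of $a$ are separated by a gap. Predicting $h_a$ is therefore equivalent to predicting a binary class that is not effectively countable. By Theorem 7 of Wu and Santhanam (2021), the class is not eas-online learnable w.r.t. $\mu$. By Theorem 6, it becomes learnable once any positive amount of the uniform distribution is mixed into $\mu$.

**Example 2** *Analytic functions.* Let $\mu$ be uniform on $(0,1)$, and let $h(x)=\sum_{j\ge0}c_jx^j/j!$ with independent uniform $c_j\in[0,1]$. Condition on distinct $X_1,\dots,X_n$ and on all $c_j$ with $j\ge n$. The first $n$ labels are then an invertible affine image of $(c_0,\dots,c_{n-1})$, so they have a joint density. Hence any learner errs at step $n$ almost surely. By Fubini's theorem, some fixed $h$ of this form makes the learner err at every step almost surely.

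## 4. Discontinuous hypotheses

We now treat an arbitrary definable class.

**Theorem 7** *Let $\mathcal H$ be a definable class with $\delta=\mathrm{Jdim}(\mathcal H)$, and let $\mu$ have a continuous positive density on $\mathcal X$. Then $\mathcal H$ is eas-online learnable w.r.t. $\mu$ iff $\delta=0$. More precisely:*

1. *There is a learner, which may use $\mu$, such that for each $h\in\mathcal H$, almost surely,*
$$\limsup_{n\to\infty}\frac{\mathrm{Err}_n}{\ln n}\le\frac{\delta}{\ln2}.$$
*If $\delta=0$, it makes finitely many errors almost surely.*

2. *For every learner there is $h\in\mathcal H$ such that, almost surely,*
$$\limsup_{n\to\infty}\frac{\mathrm{Err}_n}{\ln n}\ge10^{-5}\,\delta.$$

**Proof of part 1** Changing $h$ on a null set almost surely changes no label, so we may assume that $\mathcal H$ is reduced. Put $\eta_j=2^{-j}j^{-2}$ for $j\ge1$.

*Nets.* Fix a template $F$ of order $k$ and a value $z$ of its first argument. Let $g=F(z,\cdot,\cdot)$, and let $\mathcal G_{F,z}$ consist of the functions $g(q,\cdot)$ with $q\in\mathbb Q^k$ flat. Scan these in a fixed order, keeping a function if its $\Delta$-distance from all those already kept exceeds $\eta_j$. Call the resulting list $\mathcal N_j(F,z)$. The construction is Borel in $z$.

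We bound its length by the packing argument of Dudley (1978). Given $P\ge2$ members of the list, draw $s=\lceil2\eta_j^{-1}\ln P\rceil$ points from $\mu$. With probability at least $1/2$ these points separate all pairs. By (1), the graphs of the $P$ functions then almost surely cut distinct subsets out of $\{(x_i,y):i\le s,\ y\in Y_g(x_i)\}$, a set of size $O(s)$. So (O4) gives $P\le C(\eta_j^{-1}\ln P)^k$, with $C$ independent of $j$ and $P$. The list is therefore finite, and its length is at most
$$2^{(k+o(1))j}\qquad(j\to\infty). \tag{3}$$

*The learner.* Let $p(i)$ be a probability distribution on the positive integers, proportional to $1/(i\ln^2(i+1))$. Enumerate the templates as $(F_e,m_e)$. Expert $(e,j,i)$ has weight $p(e)p(j)p(i)$. After step $m_e$ it predicts with the $i$th member of $\mathcal N_j(F_e,Z_1^{m_e})$, or with $0$ if there is no such member. Apply Lemma 3.

*Analysis.* Let $\mathcal A_e$ be the event that $h$ is in the $\Delta$-closure of $\mathcal G_{F_e,Z_1^{m_e}}$. It depends only on $Z_1^{m_e}$. On this event the $j$th list has a member within $\eta_j$ of $h$. Given $Z_1^{m_e}$, the first such member errs somewhere in steps $m_e+1,\dots,2^j$ with probability at most $j^{-2}$. By the Borel–Cantelli lemma, this happens for only finitely many $j$.

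Take $j=\lceil\log_2n\rceil$ in Lemma 3 and use (3). Almost surely on $\mathcal A_e$,
$$\mathrm{Err}_n\le(k_e+o(1))\log_2n,$$
where $k_e$ is the order of $F_e$. This holds simultaneously for all $e$.

The sample is almost surely dense. Lemma 4 and (2) then give a template $e$ of order at most $\delta$ with $h=F_e(Z_1^{m_e},u^*,\cdot)$, where all points near $u^*$ are flat. As rational points $q$ tend to $u^*$, the value $F_e(Z_1^{m_e},q,x)$ eventually equals $h(x)$ for a.e. $x$. So $\mathcal A_e$ occurs. If $\delta=0$, expert $(e,1,1)$ is $h$ itself, and Lemma 3 bounds the total number of errors. ■

For the lower bound we magnify the parameter space. The next lemma says that at small scales, each informative instance acts on the parameter as a hyperplane test with a uniformly distributed offset. Its proof is in Appendix A. We write $\mathrm{Ent}$ for Shannon entropy in nats, and $|\cdot|$ for the Euclidean norm.

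**Lemma 8** *Let $g:U\times\mathcal X\to\mathbb R$ satisfy Definition 2 with $k=\delta\ge1$, and let $\mu$ have a continuous positive density. There are a closed cube $Q\subset U$ and measures $\nu_u$ on $\mathbb R^\delta$, depending measurably on $u\in Q$, with the following properties.*

*(i) For a.e. $u$, we have $\int|w|\,d\nu_u<\infty$, and $\|v\|_u=\int|\langle v,w\rangle|\,d\nu_u(w)$ is a norm.*

*(ii) For every bounded random vector $R\in\mathbb R^\delta$, as $\varepsilon\downarrow0$,*
$$\frac1\varepsilon\int\mathrm{Ent}\big(g(u+\varepsilon R,x)\big)\,d\mu(x)\ \longrightarrow\ \int\!\!\int_{\mathbb R}\mathrm{Ent}\big(1\{\langle R,w\rangle>t\}\big)\,dt\,d\nu_u(w)$$
*in measure on $Q$.*

Taking $R$ uniform on two points $v,v'$ shows in particular that
$$\varepsilon^{-1}\Delta\big(g(u+\varepsilon v,\cdot),\,g(u+\varepsilon v',\cdot)\big)\to\|v-v'\|_u\quad\text{in measure on }Q. \tag{4}$$

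The constant in part 2 is absolute because such a norm can always be put in a good position. The following known statement combines the isotropic position of Lewis (1978) with the volume bound of Ball (1991), in the form for general measures proved by Lutwak et al. (2004).

**Lemma 9** *Suppose $\int|w|\,d\nu<\infty$ and $\|v\|=\int|\langle v,w\rangle|\,d\nu(w)$ is a norm on $\mathbb R^\delta$. Then some invertible matrix $T$ satisfies*
$$\int|T^\top w|\,d\nu=\delta,\qquad \operatorname{vol}\{v:\|Tv\|\le1\}\le2^\delta/\delta!.$$

**Proof of Theorem 7, part 2** Assume $\delta\ge1$, and take $g,Q,\nu_u$ as in Lemma 8. Both quantities in Lemma 9 are continuous in $T$, and there are only countably many rational matrices. So there are one invertible matrix $T$ and a Borel set $E\subset Q$ of positive measure such that, for all $u\in E$,
$$\int|T^\top w|\,d\nu_u\le2\delta,\qquad\operatorname{vol}\{v:\|Tv\|_u\le1\}\le4^\delta/\delta!. \tag{5}$$

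Fix any learner and any Borel set $E'\subset E$ of positive measure. Let the target be $g(\mathbf u,\cdot)$, with $\mathbf u$ uniform on $E'$. Put
$$e_n=\Delta\big(\Phi(Z_1^n,\cdot),g(\mathbf u,\cdot)\big),\qquad r_n=\frac{\delta}{18000\,n}.$$
The main claim is
$$\liminf_{n\to\infty}\Pr(e_n\ge r_n)\ge\tfrac12. \tag{6}$$

To prove it, let $\varepsilon=1/(30n)$. Let $\xi$ be uniform on $E'$ and let $G,G'$ be uniform on $[-1,1]^\delta$, all independent. Translation is continuous in $L^1$, so the law of $\xi+\varepsilon TG$ tends to that of $\mathbf u$ in total variation. We may therefore prove (6) with $\mathbf u=\xi+\varepsilon TG$. We condition on $\xi$.

*Step 1: the sample carries little information.* Since $\sinh(\lambda)/\lambda\le e^{\lambda^2/6}$, we have $\Pr(\langle G,w\rangle>t)\le e^{-3t^2/(2|w|^2)}$ for $t\ge0$ and $w\ne0$. The indicator of an event of probability $p$ has entropy at most $2\sqrt p$. By symmetry,
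$$\int_{\mathbb R}\mathrm{Ent}(1\{\langle G,w\rangle>t\})\,dt\le2\sqrt{4\pi/3}\,|w|\le4.1\,|w|.$$
The instances are independent of $G$, and entropy is subadditive. So, given $\xi$,
$$I(G;Z_1^n)\le n\int\mathrm{Ent}\big(g(\xi+\varepsilon TG,x)\big)\,d\mu(x).$$
By Lemma 8 and (5), the right side converges in probability to a limit that is at most $8.2\,\delta/30$. Thus $I(G;Z_1^n)\le0.3\,\delta$, outside a set of $\xi$ of probability $o(1)$.

*Step 2: no predictor is close to many targets.* Define
$$q_n(\xi)=\Pr\Big(\Delta\big(g(\xi+\varepsilon TG,\cdot),\,g(\xi+\varepsilon TG',\cdot)\big)<2r_n\ \Big|\ \xi\Big),$$
and note that $2r_n=\varepsilon\delta/300$. The density of $G-G'$ is at most $2^{-\delta}$. So (5) and $\delta!\ge(\delta/e)^\delta$ give
$$\Pr\Big(\|T(G-G')\|_\xi\le\frac{\delta}{299}\ \Big|\ \xi\Big)\le\Big(\frac{2e}{299}\Big)^\delta<e^{-4\delta}.$$
By bounded convergence, (4) holds in probability jointly in $(\xi,G,G')$. Hence $q_n(\xi)\le e^{-4\delta}$, outside a set of $\xi$ of probability $o(1)$.

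For such $\xi$, fix any measurable predictor. If two targets are at distance less than $r_n$ from it, they are at distance less than $2r_n$ from each other. So the probability over $G$ that the target is at distance less than $r_n$ from the predictor is at most $\sqrt{q_n(\xi)}\le e^{-2\delta}$.

*Step 3: Fano's inequality.* If an event has probability at most $\alpha$ under the product of the laws of $G$ and $Z_1^n$, then its probability under their joint law is at most $(I(G;Z_1^n)+\ln2)/\ln(1/\alpha)$. For $\xi$ satisfying both previous steps, this gives
$$\Pr(e_n<r_n\mid\xi)\le\frac{0.3\,\delta+\ln2}{2\delta}<\frac12.$$
This proves (6).

*Step 4: from risks to errors.* Return to $\mathbf u$ uniform on $E'$, and let
$$L=\limsup_{n\to\infty}\frac1{\ln n}\sum_{t\le n}\frac{1\{e_t\ge r_t\}}{t}\in[0,1].$$
By (6) and the reverse Fatou lemma, $\mathbb EL\ge1/2$. Hence $\Pr(L\ge1/4)\ge1/3$.

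The number $e_t$ is the conditional probability of an error at step $t+1$, given $\mathbf u$ and $X_1^t$. By Lévy's conditional Borel–Cantelli lemma, $\mathrm{Err}_n/\sum_{t<n}e_t\to1$ almost surely on the event that the sum diverges. Therefore, for every learner and every $E'$,
$$\Pr\Big(\limsup_{n\to\infty}\frac{\mathrm{Err}_n}{\ln n}\ge\frac{\delta}{72000}\Big)\ge\frac13. \tag{7}$$

*Step 5: probability one.* Take $\mathbf u$ uniform on $E$, and let $\mathcal B$ be the complement of the event in (7). Suppose $\Pr(\mathcal B)>0$. By Lévy's zero–one law, for some $m$ the inequality $\Pr(\mathcal B\mid\mathbf u,X_1^m)>2/3$ holds with positive probability.

By Fubini's theorem and (1), we can fix $x_1^m$ so that, for a set of $u$ of positive measure, this inequality holds and $g(u,x_i)\in Y_g(x_i)$ for all $i\le m$. The sets $Y_g(x_i)$ are finite, so the first $m$ labels are constant on a subset $E'$ of positive measure. Build this labelled prefix into the learner. The new learner violates (7) on $E'$, since a shift by $m$ steps does not change the $\limsup$.

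So $\Pr(\mathcal B)=0$, and $h=g(u,\cdot)$ has the required property for a.e. $u\in E$. ■

**Example 3** *Halfspaces.* Indicators of halfspaces in $\mathbb R^d$ have jump dimension $d$. They have $d$ parameters, those whose boundary meets $\mathcal X$ are distinct up to null sets, and a label off the boundary is locally constant in the parameters. So their optimal almost sure $\limsup$ rate is of order $d\ln n$ under every continuous positive density, with constants independent of that density.

## 5. Discussion

A family satisfying Definition 2 with $k\ge1$ is effectively uncountable. By (1), it uses only finitely many labels at each instance, up to null sets. Theorem 7 thus says that, for definable classes and continuous positive densities, the obstruction found by Wu and Santhanam is the only one, provided that it is sought in such subfamilies. Their tolerance $B$ can be taken to be zero for continuous definable functions. For distribution-free learning this holds on the line and fails in the plane.

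Our learners use exact real labels, and we make no claim that they are computable. The constant $10^{-5}$ has not been optimized. We leave open the exact constant for a given class and density, and whether the lower bound also holds with $\liminf$ in place of $\limsup$.

## Appendix A. Omitted proofs

We first need a bound on the volume of a tube. It is a standard estimate of Vitushkin type (see Yomdin and Comte, 2004), and we include the proof. Let $\pi_i:\mathbb R^\delta\to\mathbb R^{\delta-1}$ delete the $i$th coordinate, and put
$$a(D)=\sum_{i=1}^\delta\operatorname{vol}_{\delta-1}(\pi_iD).$$
When $\delta=1$, this is $1$ for nonempty $D$ and $0$ otherwise.

**Lemma 10** *Given a definable family of compact null subsets of a cube in $\mathbb R^\delta$, there is $C$ such that, for every member $D$ and every $\varepsilon\in(0,1]$,*
$$\operatorname{vol}\{u:\operatorname{dist}(u,D)\le\varepsilon\}\le C\varepsilon\,(\varepsilon+a(D)).$$

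**Proof** Take a uniformly shifted grid of mesh $\varepsilon$. For each closed grid cube that meets $D$, choose a face of least dimension that meets $D$, allowing the cube itself. The relative boundary of this face misses $D$. So the relative interior of the face contains a whole component of the intersection of $D$ with the affine span of the face.

By (O2), each such intersection has boundedly many components. Each face belongs to at most $2^\delta$ cubes. So the number of cubes meeting $D$ is at most a constant times the number of affine spans of faces that meet $D$.

Almost surely no vertex lies in $D$. The expected number of grid lines meeting $D$ is $\varepsilon^{1-\delta}a(D)$. The number of spans of dimension at least two that meet the ambient cube is $O(\varepsilon^{2-\delta})$. Finally, each cube meeting $D$ accounts for volume at most $(3\varepsilon)^\delta$ of the neighbourhood. ■

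**Proof of Lemma 8** Write $\Omega=U\times\mathcal X$, and let $\rho$ be the density of $\mu$. Subscripts on subsets of $\Omega$ denote fibres.

*Step 1: the jump set.* Let $c_0(u,x)$ be the rank of $g(u,x)$ in the finite set $Y_g(x)$, or $0$ if it is not in that set. This is a definable function with finitely many values. Split $\Omega$ into $C^d$ cells on which $c_0$ is constant.

Let $W$ be the set of points of $\Omega$ that lie in the closures of two open cells with different values of $c_0$. It is closed in $\Omega$ and null. The restriction of $c_0$ to the open cells extends to a locally constant function $c$ on $\Omega\setminus W$. Set $c=0$ on $W$.

Let $S$ be the closure in $\Omega$ of the union of the cells of codimension at least two and the frontiers of the cells of codimension one. Then $\dim S\le\delta+d-2$. Near a point of $M=W\setminus S$, a single cell of codimension one separates two open cells. So $M$ is a definable $C^d$ hypersurface, and locally $c$ takes two different constant values on its two sides.

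Write a unit normal of $M$ as $(n_u,n_x)\in\mathbb R^\delta\times\mathbb R^d$. The points with $n_x=0$ are the critical points of the projection $M\to U$. By Sard's theorem their image is null. The set of $u$ over which the non-open cells have a non-null fibre is also null. Both sets are definable, hence nowhere dense. Shrink $U$ to an open box that avoids them.

Now $n_x\ne0$ on $M$. Also, by (1), for every $u$ the value $c(u,x)$ is the rank of $g(u,x)$ for a.e. $x$. Hence $c$ satisfies condition (a) of Definition 2. By Fubini's theorem, we may replace $g$ by $c$ in (ii).

Let $Q\subset Q'\subset U$ be closed cubes with $Q$ in the interior of $Q'$. Let $\sigma$ be surface measure on the hypersurface $M_u\subset\mathcal X$, or counting measure if $d=1$. Define $\nu_u$ as the image of $\rho\,d\sigma$ under the map
$$x\mapsto w(u,x)=n_u/|n_x|.$$
Any measurable choice of sign for the normal will do, since all our integrands are even in $w$.

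*Step 2: convergence away from $S$.* Fix $R$ and $K\ge1$ with $|R|\le K$. Put
$$\Lambda(w)=\int_{\mathbb R}\mathrm{Ent}(1\{\langle R,w\rangle>t\})\,dt.$$
This function is even and positively homogeneous of degree one. Define
$$b(u,x)=\min\Big\{\operatorname{dist}\big((u,x),S\cup\Omega^c\big),\ \frac1{1+|x|}\Big\},\qquad\varphi_j=\min\{1,(jb-1)_+\}.$$
The cutoffs $\varphi_j$ increase to $1$ on $\Omega\setminus S$. Each $\varphi_j(u,\cdot)$ is continuous, with compact support in $\mathcal X\setminus S_u$.

Let $J_\varepsilon(u)$ and $J(u)$ be the two sides of (ii). Let $J^j_\varepsilon(u)$ be the left side with the factor $\varphi_j(u,x)$ inserted. We claim that for each $u\in Q$,
$$J^j_\varepsilon(u)\ \longrightarrow\ J^j(u):=\int_{M_u}\varphi_j\,\Lambda(w)\,\rho\,d\sigma. \tag{8}$$

By a partition of unity, we may replace $\varphi_j(u,\cdot)$ by a continuous $\varphi$ supported near a single point $x^0$. If $(u,x^0)\notin W$, both sides vanish for small $\varepsilon$. Otherwise, after permuting coordinates, $M$ is locally a $C^1$ graph $x_d=\psi(u,x')$, where $x=(x',x_d)$.

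Substitute $x_d=\psi(u,x')+\varepsilon t$. The side of $M$ on which $(u+\varepsilon R,x)$ lies is given by the sign of
$$\frac{\psi(u+\varepsilon R,x')-\psi(u,x')}{\varepsilon}-t.$$
The quotient is bounded and converges uniformly to $\langle R,\nabla_u\psi\rangle$. So the entropy vanishes for $t$ outside a fixed bounded interval. It converges to $\mathrm{Ent}(1\{\langle R,\nabla_u\psi\rangle>t\})$ unless $t$ is one of the countably many atoms of $\langle R,\nabla_u\psi\rangle$. Dominated convergence gives the limit
$$\int(\varphi\rho)\big(x',\psi(u,x')\big)\,\Lambda(\nabla_u\psi)\,dx'.$$
On the graph, $w=\pm\nabla_u\psi/\sqrt{1+|\nabla_{x'}\psi|^2}$ and $d\sigma=\sqrt{1+|\nabla_{x'}\psi|^2}\,dx'$. The homogeneity of $\Lambda$ now gives (8).

*Step 3: the neighbourhood of $S$ is negligible.* Let $\varepsilon$ be small enough that balls of radius $K\varepsilon$ centred in $Q$ lie in $Q'$. The entropy of $c(u+\varepsilon R,x)$ is uniformly bounded. It is zero unless $u$ is within $K\varepsilon$ of $W_x\cap Q'$, a set that is null for a.e. $x$. So Lemma 10 shows that $\int_QJ_\varepsilon\,du$ stays bounded. By (8), Fatou's lemma and monotone convergence, $J=\lim_jJ^j$ is finite a.e.

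The pair $(u,x)$ contributes to $J_\varepsilon-J_\varepsilon^j$ only if, in addition, $b(u,x)<2/j$. The function $b$ is $1$-Lipschitz in $u$. So for $K\varepsilon\le1/j$, such a point $u$ lies within $K\varepsilon$ of
$$D_{j,x}=\{u'\in W_x\cap Q':\ b(u',x)\le3/j\}.$$
These compact sets belong to one definable family. Lemma 10 gives
$$\limsup_{\varepsilon\downarrow0}\int_Q(J_\varepsilon-J^j_\varepsilon)\,du\le C'\int a(D_{j,x})\,d\mu(x), \tag{9}$$
with $C'$ independent of $j$.

As $j\to\infty$, the sets $D_{j,x}$ decrease to a subset of $S_x$. For a.e. $x$, the set $S_x$ has dimension at most $\delta-2$, and is empty if $\delta=1$. Projections commute with decreasing intersections of compact sets, so $a(D_{j,x})\to0$ for a.e. $x$. By bounded convergence, the right side of (9) tends to $0$.

Together with (8) and $J^j\to J$, this proves (ii). Taking $R$ uniform on $0$ and a coordinate vector, the finiteness of $J$ also shows that $\int|w|\,d\nu_u<\infty$ for a.e. $u$.

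*Step 4: the seminorm is a norm.* Since $\rho>0$ and the normal is locally continuous, $\|v\|_u=0$ holds only if $\langle v,n_u\rangle=0$ at every point of $M$ over $u$. The set of $u$ for which some unit vector $v$ has the latter property is definable. Suppose it is not null. By (O1) and (O3), on some open box there is a $C^1$ unit vector field $v(u)$ such that $(v(u),0)$ is everywhere tangent to $M$.

Choose local $C^1$ coordinates $u\leftrightarrow(s,\zeta)$, ranging over a box in $\mathbb R\times\mathbb R^{\delta-1}$, in which $v=\partial/\partial s$. Consider the projection $(s,\zeta,x)\mapsto(\zeta,x)$. Its restriction to $M$ is a $C^1$ map between manifolds of equal dimension, and every point is critical. So the image of $M$ is null by Sard's theorem. The image of $S$ is null because $\dim S\le\delta+d-2$.

For a.e. $(\zeta,x)$, the segment $s\mapsto(s,\zeta,x)$ therefore misses $W$, and $c$ is constant along it. By Fubini's theorem, for some $\zeta$ the functions $c((s,\zeta),\cdot)$ agree a.e. for all $s$. This contradicts condition (a), and (i) follows. ■
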